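\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\VV}{\mathsf V}
\newcommand{\OO}{\mathsf O}
\newcommand{\oo}{\mathsf o}
\newcommand{\Op}{\mathsf O_p}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\TT}{\mathsf T}
\newcommand{\MM}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\allowdisplaybreaks

\title{\textbf{Optimal balance conditions for volatility change point detection
in one coordinate of a linear parabolic SPDE}}
\author{Claude}
\date{Autonomous unpublished manuscript}

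\begin{document}
\maketitle

\begin{abstract}
Tonaki, Kaino and Uchida test for volatility changes in a linear parabolic SPDE on
$(0,1)^d$ by reconstructing one coordinate process from a spatial grid of mesh $1/M$.
Their balance condition restricts the number $n$ of time points used, out of $N$ available.
We show that their self-normalized statistic has the Kolmogorov null limit if and only if
$\alpha\ge d/2$ or $n=\oo(M^{2d/(d-2\alpha)})$, where $\alpha$ is the damping parameter.
We then determine, up to constants and for arbitrary $M,N\to\infty$, the minimax rate for
detecting a change in the volatility of a fixed coordinate and for estimating this volatility.
Here $\alpha$ is known, the coefficients of the operator are unknown, and each coordinate $l$
has its own unknown deterministic volatility of order $|l|^{-\alpha}$.
For $\alpha<1/2$ and $N\ge M^2\log M$, the rate is $1/M$ if $d=1$ and
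$(\log\log M)^{1/4}/M$ if $d=2$. The exponent $1/4$ comes from Landau's theorem on sums of
two squares. In this planar case we also give a finer rectangular grid on which the rate is
strictly worse.

\begin{center}\textbf{Keywords and phrases}\end{center}
Aliasing, Blaschke products, change point detection, coordinate process, minimax lower bound,
stochastic partial differential equations, sums of two squares.
\end{abstract}

\section{Introduction}
Cumulative sums have been the basic tool for detecting structural changes since
Page \cite{Page}. For the volatility of a diffusion observed at high frequency, the theory covers
change point estimation (Iacus and Yoshida \cite{IY}) and minimax detection (Bibinger et al.\
\cite{BJV}). For stochastic partial differential equations (SPDEs), Rei\ss\ et al.\ \cite{RST}
and Tiepner and Trottner \cite{TT} treated changes of the diffusivity in space, and Tonaki et
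al.\ \cite{TKU} treated changes of the volatility in time.

We work with the equation
\begin{equation}\label{spde}
\dd X_t(y)=(\theta_2\triangle+\theta_1\cdot\nabla+\theta_0)X_t(y)\,\dd t
+\sum_{l\in\mathbb N^d}\beta_l(t)e_l(y)\,\dd w_l(t),
\quad (t,y)\in[0,1]\times(0,1)^d,
\end{equation}
under the Dirichlet boundary condition. The $e_l$ are the eigenfunctions of the differential
operator, the $w_l$ are independent Brownian motions, and $\beta_l(t)$ is of order
$|l|^{-\alpha}$. The model of \cite{TKU} is $\beta_l(t)=\sigma(t)\gamma_l^{-\alpha/2}$, with a
possibly unknown sequence $\gamma_l$ of order $|l|^2$.

The test of \cite{TKU} fixes an index $\ell$, approximates the coefficient $x_\ell(t)$ of
$e_\ell$ in $X_t$ from a spatial grid of mesh $1/M$, and applies a CUSUM statistic to $n$
increments of the approximation. Its asymptotic theory rests on the balance condition [A3] of that
paper, which implies
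\begin{equation}\label{A3}
n^{3/2}=\oo\bigl(M^{(2+2\alpha-d)\land2}\bigr).
\end{equation}
For space-time white noise this reads $n=\oo(M^{2/3})$, and the simulations of \cite{TKU} put at
most $400$ of $10^4$ time steps into the CUSUM. Approximate coordinate processes, with similar
conditions, are also used for parameter estimation by Kaino and Uchida \cite{KU} and Tonaki et
al.\ \cite{TKU23}. Petersson and Schroers \cite{PS} estimate a general noise covariance from
space-time grids. We are not aware of a lower bound for inference on the volatility of one
coordinate from such data.

Our purpose is to find out how far \eqref{A3} can be relaxed, first for the statistic of
\cite{TKU} and then for any procedure. For the statistic itself we obtain a necessary and
sufficient condition, which is $n=\oo(M^2)$ for white noise. For arbitrary procedures we determine
the minimax rate $\rho$ for testing the constancy of $\beta_\ell$, and for estimating its
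integrated square, when the other $\beta_l$ are unknown and $\alpha$ is known. In particular, no
reconstruction of $x_\ell$ can replace more than $\OO(\rho^{-2})$ exact increments. If
$\alpha\ge1/2$, a realized variance attains $\rho$, with $n$ far beyond \eqref{A3} when $N$ is
large. If $\alpha<1/2$, we attain it by cancelling the high frequency coordinates that the grid
confuses with $x_\ell$. The cost of this cancellation depends on the set of their decay rates,
which is how arithmetic enters in two space dimensions.

Several of our tools are known. The decomposition of grid data into independent sums of
coordinates appears in Hildebrandt and Trabs \cite{HT}, whose lower bounds concern a parametric
model. Our estimator is a realized kernel in the sense of Barndorff-Nielsen et al.\ \cite{BHLS},
and its simplest nontrivial case is that of Zhou \cite{Zhou}. Separating one exponential from
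others by a Blaschke product is classical in the M\"untz--Sz\'asz theory and in the control of the
heat equation, see Fattorini and Russell \cite{FR}.

Section \ref{sec2} contains the main results. Section \ref{sec3} spells them out for $d=1,2$ and
gives the example of a rectangular grid. The proofs are in Section \ref{sec4}. Appendix
\ref{secA} constructs the estimators of the coefficients that our test needs.

\section{Main results}\label{sec2}
Let $\theta=(\theta_0,\theta_1,\theta_2)\in\mathbb R\times\mathbb R^d\times(0,\infty)$ and
$\kappa=\theta_1/\theta_2$. For $l\in\mathbb N^d$, put
\[
\phi_l(y)=2^{d/2}\prod_{a=1}^d\sin(\pi l_ay^{(a)}),\quad
e_l(y)=\ee^{-\kappa^\TT y/2}\phi_l(y),\quad
\lambda_l=\theta_2\pi^2|l|^2+\frac{|\theta_1|^2}{4\theta_2}-\theta_0,
\]
where $|\cdot|$ is the Euclidean norm. As in \cite{TKU}, all $\lambda_l$ are assumed positive and
$\alpha\in[0,\infty)\cap(d/2-1,\infty)$. The solution of \eqref{spde} is
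\[
X_t(y)=\sum_lx_l(t)e_l(y),\qquad \dd x_l(t)=-\lambda_lx_l(t)\,\dd t+\beta_l(t)\,\dd w_l(t).
\]
We fix $\ell\in\mathbb N^d$ and $0<\underline c<\overline c$, and assume the following throughout.
\begin{description}
\item[{[C1]}] $\beta=(\beta_l)$ belongs to the set $\cB$ of families of deterministic measurable
functions with $\underline c|l|^{-2\alpha}\le\beta_l(t)^2\le\overline c|l|^{-2\alpha}$ for all
$l$ and $t$.
\item[{[C2]}] $X_0$ is independent of $(w_l)$, and there is $C<\infty$ such that
$\EE[(\sum_lu_lx_l(0))^2]\le C\sum_l|l|^{-2-2\alpha}u_l^2$ for all finitely supported $(u_l)$.
\end{description}
Condition [C2] follows from [A1](i)--(ii) of \cite{TKU}. Let $\cB_0\subset\cB$ consist of the
families in which every $\beta_l$ is constant. For $\alpha>0$, this is the null model of
\cite{TKU} with unknown $(\gamma_l)$. For $\alpha=0$ it is larger.

We observe $X_{i/N}(y_j)$ for $0\le i\le N$, $y_j=j/M$ and $j\in\MM=\{1,\ldots,M-1\}^d$. Limits
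are taken as $M,N\to\infty$, with no relation between them, while $\theta$ and the law of $X_0$
stay fixed. We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds that hold for
large $M,N$ with constants depending only on the fixed quantities. Given $n\le N$, let
\[
h=\frac1N\Bigl\lfloor\frac Nn\Bigr\rfloor\asymp\frac1n,\qquad
\Delta_iZ=Z(ih)-Z((i-1)h),\qquad [Z]_m=\sum_{i=1}^m(\Delta_iZ)^2.
\]

The functions $\phi_k$, $k\in\MM$, are an orthonormal basis on the grid for
$\langle f,g\rangle_M=M^{-d}\sum_{j\in\MM}f(y_j)g(y_j)$. The \emph{aliases} of $k\in\MM$ are the
elements of
\[
\cA_k=\bigl\{(|k_1+2Mj_1|,\ldots,|k_d+2Mj_d|):j\in\mathbb Z^d\setminus\{0\}\bigr\}.
\]
Each alias $l$ has a unique \emph{label} $j$, and $|l|\asymp M|j|$. On the grid,
$\phi_l=\pm\phi_k$ for $l\in\cA_k$, and $\phi_l=0$ if $l$ lies in none of the disjoint sets
$\{k\}\cup\cA_k$. Hence, for known $\kappa$, the data are equivalent to the values at the times
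$i/N$ of
\begin{equation}\label{alias}
Y_k(t)=\langle\ee^{\kappa^\TT y/2}X_t,\phi_k\rangle_M=x_k(t)+\sum_{l\in\cA_k}\pm x_l(t),
\quad k\in\MM.
\end{equation}
The aliases contribute to $[Y_k]_n$ an amount of order
\begin{equation}\label{an}
a_n=\sum_{j\ne0}(M|j|)^{-2\alpha}\Bigl(1\land\frac n{M^2|j|^2}\Bigr)\asymp
\begin{cases}
nM^{-2-2\alpha},&n\le M^2,\\
n^{d/2-\alpha}M^{-d},&n\ge M^2,\ \alpha<d/2,\\
M^{-d}\log(\ee n/M^2),&n\ge M^2,\ \alpha=d/2,\\
M^{-2\alpha},&n\ge M^2,\ \alpha>d/2.
\end{cases}
\end{equation}
The orders on the right are obtained by splitting the sum at $|j|=\sqrt n/M$.

\subsection{The exact balance condition}
For an estimator $\widehat\kappa$, the approximate coordinate process and the self-normalized
statistic of \cite{TKU} are
\[
\widehat x_\ell(t)=\sum_{j\in\MM}X_t(y_j)\int_{D_j}\phi_\ell(y)\ee^{\widehat\kappa^\TT y/2}\dd y,
\qquad
T_n=\sqrt{\frac n2}\max_{m\le n}
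\biggl|\frac{[\widehat x_\ell]_m}{[\widehat x_\ell]_n}-\frac mn\biggr|,
\]
where $D_j=y_j-[0,1/M]^d$. We denote a standard Brownian bridge by $B^\circ$.

\begin{thm}\label{th1}
Let $\beta\in\cB_0$, $\widehat\kappa\pto\kappa$ and $n\to\infty$ with $n\le N$. There are
deterministic numbers $\Gamma_n\in[1,3/2]$ such that
$\Gamma_n^{-1/2}T_n\dto\sup_t|B^\circ(t)|$. Moreover, $T_n\dto\sup_t|B^\circ(t)|$ if and only if
\begin{equation}\label{iff}
\alpha\ge d/2,\qquad\text{or}\qquad\alpha<d/2\ \text{ and }\ n=\oo\bigl(M^{2d/(d-2\alpha)}\bigr).
\end{equation}
\end{thm}

Thus no rate of convergence is needed for $\widehat\kappa$. If \eqref{iff} fails, the rejection
probability converges along a subsequence to a number above the nominal level.

\subsection{Lower bounds}
The proof in \cite{TKU} that $\widehat x_\ell$ may replace $x_\ell$ uses the volatilities of the
other coordinates only through their size, once $\widehat\kappa$ is given. The hypothesis that
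$T_n$ examines is therefore
\[
H_0:\ \beta_\ell\text{ is constant on }[0,1].
\]
To measure departures from it, let
\[
I(t)=\int_0^t\beta_\ell(s)^2\dd s,\qquad\mathcal D(I)=\int_0^1|I(t)-tI(1)|\,\dd t.
\]
A single jump of $\beta_\ell^2$ of size $\delta$ at time $\tau$ gives
$\mathcal D(I)=|\delta|\tau(1-\tau)/2$. The risk of a test $\Psi$ is
\[
\mathcal R(\Psi,\delta)=\sup_{\beta\in\cB:\,H_0}\EE_\beta[\Psi]
+\sup_{\beta\in\cB:\,\mathcal D(I)\ge\delta}\EE_\beta[1-\Psi].
\]

Put $L=\log M$ and $u=NL/M^2$. For $\alpha\ge1/2$, we define
\begin{equation}\label{rate1}
\rho=N^{-1/2}+r_M,\qquad
r_M=\begin{cases}
M^{-d/(d+1-2\alpha)},&\alpha<d/2,\\
M^{-d}\log M,&\alpha=d/2,\ d\ge2,\\
M^{-2\alpha},&\text{otherwise}.
\end{cases}
\end{equation}
For $\alpha<1/2$, which is possible only if $d\le2$, we define
\begin{equation}\label{rate2}
\rho^2=\begin{cases}
\dfrac{1+u^{1/3}}N+\dfrac1{M^2},&d=1,\\[3mm]
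\dfrac1N\Bigl(1+\dfrac{u^{1/2}}{\log^{1/4}(\ee+u)}\Bigr)+\dfrac{\sqrt{\log\log M}}{M^2},&d=2.
\end{cases}
\end{equation}

\begin{thm}\label{th2}
Let $\delta>0$ satisfy $\delta/\rho\to0$. Even if $\theta$ and the law of $X_0$ are known, all
tests $\Psi$ and all estimators $\widetilde I$ satisfy
\[
\liminf\mathcal R(\Psi,\delta)\ge1,\qquad
\liminf\sup_{\beta\in\cB_0}\PP_\beta\bigl(|\widetilde I-\beta_\ell^2|\ge\delta\bigr)\ge\frac12.
\]
The first bound holds already for families $\beta$ with one common, known change point.
\end{thm}

\begin{rmk}
(i) Proposition 5.3 of \cite{TKU} gives $\sqrt n([\widehat x_\ell]_n-[x_\ell]_n)\pto0$ under
[A1]--[A3]. Suppose that some process $\widetilde x$ computed from the data satisfies
$\sqrt n([\widetilde x]_n-[x_\ell]_n)=\Op(1)$ uniformly over $\cB_0$. Then
$[\widetilde x]_n/(nh)$ estimates $\beta_\ell^2$ at the rate $n^{-1/2}$, and Theorem \ref{th2}
forces $n=\OO(\rho^{-2})$. For $\alpha>0$, this obstruction lies within the model of \cite{TKU}.

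(ii) In the testing bound, the other coordinates may change under $H_0$. The bound makes no claim
about the submodel in which all coordinates are known to share one factor $\sigma(t)$, where a
test may pool them.
\end{rmk}

\subsection{A rate-optimal test statistic}
Let $\widehat\kappa$ and $\widehat\theta_2$ now be the estimators of Appendix \ref{secA}, and put
$\widehat Y_k(t)=\langle\ee^{\widehat\kappa^\TT y/2}X_t,\phi_k\rangle_M$. Let $s_1<s_2<\cdots$ be
the distinct positive values of $|j|^2$, $j\in\mathbb Z^d$, and write $B_z(w)=(w-z)/(1-zw)$. We
choose $n$ and a function $P$ with $P(1)=1$ as follows.
\begin{enumerate}
\item[(a)] If $\alpha\ge1/2$, let $n=N\land\lceil r_M^{-2}\rceil$ and $P(w)=1$.
\item[(b)] If $\alpha<1/2$ and $N\le M^2/L^2$, let $n=N$ and $P(w)=w$.
\item[(c)] If $\alpha<1/2$ and $N>M^2/L^2$, let $n=N\land\lceil M^2L\rceil$,
$\mu_i=4\pi^2\widehat\theta_2M^2s_i$, $\zeta_i=\ee^{-\mu_ih}$ and $q=\ee^{-M^2h}$. With $K$ the
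least integer such that $h(\mu_1+\cdots+\mu_K)\ge L$, let
\[
P(w)=\frac{1-q}{1-qw}\prod_{i=1}^KB_{\zeta_i}(w)^2.
\]
\end{enumerate}
Expand $R(w)=(P(w)-1)/(w-1)=\sum_{p\ge0}R_pw^p$, put
$m(t)=\lfloor(t\land(1-n^{-1/2}))/h\rfloor$ and define
\begin{equation}\label{Ihat}
\widehat I(t)=\sum_{i=1}^{m(t)}\Delta_i\widehat Y_\ell\,
\Bigl(\Delta_i\widehat Y_\ell+2\sum_{p\ge0:\,(i+p+1)h\le1}R_p\,\Delta_{i+p+1}\widehat Y_\ell\Bigr).
\end{equation}
This construction uses $\alpha$, but not $\theta$, $\underline c$, $\overline c$ or the law of $X_0$.

\begin{thm}\label{th3}
Uniformly over $\beta\in\cB$,
\[
|\widehat I(1)-I(1)|+\int_0^1|\widehat I(t)-I(t)|\,\dd t=\Op(\rho).
\]
If $\delta/\rho\to\infty$, the test $\Psi=\mathbf 1\{\mathcal D(\widehat I)>\delta/2\}$ satisfies
$\mathcal R(\Psi,\delta)\to0$.
\end{thm}

\begin{rmk}
For $\alpha<1/2$ and large $N$, the correction term in \eqref{Ihat} cannot be dropped. Even if
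$\kappa$ is known and $X_0=0$, Lemma \ref{lemY} below shows that the aliases add a bias of order
$a_n$ to $[Y_\ell]_n$, whose variance is at least of order $1/n$. By \eqref{an},
$a_n+n^{-1/2}\gtrsim M^{-(2+2\alpha)/3}$ for every $n$.
\end{rmk}

\section{Examples}\label{sec3}
\subsection{One space dimension}
Let $d=1$ and $\alpha=0$. Theorem \ref{th1} replaces $n=\oo(M^{2/3})$ by $n=\oo(M^2)$. In a design
with $N=M$, as in the simulations of \cite{TKU}, every time point may be used. If instead
$\beta_l\equiv\sigma$ and $n/M^2\to\infty$, then \eqref{psi} below is a ratio of Riemann sums, and
$\int_0^\infty(1-\ee^{-px^2})x^{-2}\dd x=\sqrt{\pi p}$ gives
\[
\Gamma_n\to1+\frac12\sum_{p\ge1}\bigl(2\sqrt p-\sqrt{p+1}-\sqrt{p-1}\bigr)^2\approx1.179.
\]
This is the variance factor found by Bibinger and Trabs \cite{BT} for observations at a fixed
spatial point. A test of nominal level $0.05$ then has limiting size about $0.087$.

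Under \eqref{A3}, the accuracy $n^{-1/2}$ is of larger order than $M^{-1/3}$. The optimal accuracy
over $\cB$ is
\[
\rho\asymp N^{-1/2}\ \ (N\le M^2/L),\qquad
\rho\asymp\frac{L^{1/6}}M\ \ (N\asymp M^2),\qquad
\rho\asymp\frac1M\ \ (N\ge M^2\sqrt L).
\]

\subsection{Two space dimensions}
Let $d=2$ and $0<\alpha<1$. Condition \eqref{A3} is $n=\oo(M^{4\alpha/3})$, while \eqref{iff} is
$n=\oo(M^{2/(1-\alpha)})$. The accuracy under \eqref{A3} is worse than $M^{-2\alpha/3}$. For
$\alpha\ge1/2$, the optimal rate is $N^{-1/2}+M^{-2/(3-2\alpha)}$. For $\alpha<1/2$ and
$N\ge M^2L$, it is
\[
\rho\asymp\frac{(\log\log M)^{1/4}}M.
\]
On a square grid, all aliases whose labels have the same length decay at almost the same rate, so
one zero of $P$ removes them together. The next result shows that losing these coincidences can
outweigh the gain from additional observations.

\begin{prop}\label{prop-rect}
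Let $d=2$, $0<\alpha<1/2$ and $N\ge M^2\log M$. Replace the spatial grid by the finer grid
$\{(j_1/M,j_2/M')\}$ with $M'=\lceil2^{1/4}M\rceil$. Then Theorem \ref{th2} holds with
$(\log\log M)^{1/2}/M$ in place of $\rho$.
\end{prop}

\section{Proofs}\label{sec4}
The following conventions are used below.
\begin{enumerate}
\item $z_l=\ee^{-\lambda_lh}$, so that $1-z_l\asymp1\land h|l|^2$. The functions $\beta_l$ are
extended to $[0,\infty)$ by $\beta_l(t)=\beta_l(1)$ for $t>1$.
\item $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For
$G(w)=\sum_pG_pw^p$, we put $\|G\|_2^2=\sum_pG_p^2$ and $\|G\|_\infty=\sup_{|w|\le1}|G(w)|$.
\item For a function $f$ on the grid, let $f_k=\langle f,\phi_k\rangle_M$ and
$Y^f=\langle\ee^{\kappa^\TT y/2}X,f\rangle_M=\sum_kf_kY_k$. Then $Y^f=\sum_l\omega_lx_l$, where
$\omega_l^2=f_k^2$ on $\{k\}\cup\cA_k$ and $\omega_l=0$ outside these sets. If $f$ is bounded, the
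quantity $v$ of Lemma \ref{lemY} satisfies
\begin{equation}\label{vbar}
v\lesssim\bar v:=h(1+a_n).
\end{equation}
\item If $l\in\cA_\ell$ has label $j$, then, uniformly in $j$,
\begin{equation}\label{cluster}
\lambda_l=4\pi^2\theta_2M^2|j|^2\bigl(1+\OO(1/M)\bigr).
\end{equation}
\end{enumerate}

\subsection{Proof of Theorem \ref{th1}}
Write $\mathcal C_m(Y)=[Y]_m-\frac mn[Y]_n$.

\textbf{Step 1:} We treat $Y=Y^f$ for a bounded deterministic $f\ne0$. The stationary Gaussian
initial value satisfies [C2]. By Lemma \ref{lemY}(3), substituting it for $X_0$ changes $[Y]_m$ by
a term whose maximum over $m$ has mean $\OO(\bar v)$. This is negligible on the scale
$\sqrt n\bar v$, so we may assume stationarity. Then $\Delta_iY$ has variance
$v_0=\sum_l\omega_l^2\beta_l^2(1-z_l)/\lambda_l\asymp v$ and autocorrelations
\begin{equation}\label{psi}
\psi(p)=-\frac12\sum_l\pi_l(1-z_l)z_l^{p-1}\quad(p\ge1),\qquad
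\pi_l=\frac{\omega_l^2\beta_l^2(1-z_l)}{\lambda_lv_0}.
\end{equation}
The sequence $|\psi(p)|$ decreases and has sum $1/2$. Thus $|\psi(p)|\le1/(2p)$, and
$\Gamma=1+2\sum_{p\ge1}\psi(p)^2$ satisfies
\begin{equation}\label{Gamma}
1+2\psi(1)^2\le\Gamma\le1+|\psi(1)|\le3/2.
\end{equation}
Let $V_m=(2n\Gamma)^{-1/2}([Y]_m/v_0-m)$. Isserlis' formula gives
$\cov[V_m,V_{m'}]=(m\land m')/n+\OO(n^{-1}\log n)$ for $m,m'\le n$. A fixed linear combination of
variables $V_{\lfloor nt\rfloor}$ is a centered Gaussian quadratic form whose eigenvalues are
$\OO(n^{-1/2})$, because the correlation matrix has norm at most $2$. By Lyapunov's theorem, the
finite dimensional distributions converge to those of Brownian motion. Moments of Gaussian
quadratic forms are comparable, so
\[
\EE[(V_m-V_{m'})^4]\lesssim\VV[V_m-V_{m'}]^2\lesssim(m-m')^2/n^2.
\]
Dyadic chaining now yields tightness and $\EE[\max_{m\le n}|V_m|]\lesssim1$. For the original
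initial value we conclude that
\begin{equation}\label{max}
\EE\Bigl[\max_{m\le n}|\mathcal C_m(Y^f)|\Bigr]\lesssim\sqrt n\,\bar v,\qquad
\EE\bigl[[Y^f]_n\bigr]\lesssim n\bar v,
\end{equation}
and, provided $v_0\asymp\bar v$, that
\begin{equation}\label{lim}
\frac{\max_{m\le n}|\mathcal C_m(Y^f)|}{v_0\sqrt{2n\Gamma}}\dto\sup_t|B^\circ(t)|,\qquad
\frac{[Y^f]_n}{nv_0}\pto1.
\end{equation}

\textbf{Step 2:} We insert $\widehat\kappa$. Expanding $\ee^{(\widehat\kappa-\kappa)^\TT y/2}$
over multi-indices $\nu$, we have
\[
\widehat x_\ell=\sum_\nu\frac{(\widehat\kappa-\kappa)^\nu}{\nu!}Y^{f^{(\nu)}},\qquad
f^{(\nu)}(y_j)=M^d\int_{D_j}\phi_\ell(y)\ee^{\kappa^\TT(y-y_j)/2}(y/2)^\nu\dd y.
\]
The $f^{(\nu)}$ are deterministic and uniformly bounded, and $f^{(0)}=\phi_\ell+\OO(1/M)$. In
particular, $v_0\asymp\bar v$ for $f=f^{(0)}$. Let $\Gamma_n$ be the corresponding $\Gamma$. By
polarization, \eqref{max} also bounds the bilinear forms associated with $\mathcal C_m$ and
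$[\,\cdot\,]_n$ at each pair $(Y^{f^{(\nu)}},Y^{f^{(\nu')}})$. Summing over
$(\nu,\nu')\ne(0,0)$ on the event $|\widehat\kappa-\kappa|\le1$, we get
\[
\frac{\max_m|\mathcal C_m(\widehat x_\ell)-\mathcal C_m(Y^{f^{(0)}})|}{\sqrt n\,\bar v}
+\frac{|[\widehat x_\ell]_n-[Y^{f^{(0)}}]_n|}{n\bar v}
=|\widehat\kappa-\kappa|\,\Op(1)\pto0.
\]
Together with \eqref{lim}, this proves the first assertion.

\textbf{Step 3:} By \eqref{Gamma}, $\Gamma_n\to1$ if and only if $\sum_l\pi_l(1-z_l)\to0$ for
$f=f^{(0)}$. The index $\ell$ contributes $\OO(1/n)$ to this sum, and the other indices in $\MM$
contribute $\OO(M^{-2})$. With $J=\sqrt n/M$, the contribution of the aliases is of exact order
\[
\frac{a_n'}{1+a_n},\qquad
a_n'=\sum_{j\ne0}(M|j|)^{-2\alpha}\Bigl(\frac{|j|^2}{J^2}\land\frac{J^2}{|j|^2}\Bigr).
\]
If $\alpha\ge d/2$, summation over dyadic shells gives $a_n'\lesssim M^{-2\alpha}\to0$. If
$\alpha<d/2$, the terms with $|j|\ge J$ are common to $a_n'$ and $a_n$ and make up at least a fixed
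fraction of $a_n$, so $a_n'\asymp a_n$. The criterion is then $a_n\to0$, which is \eqref{iff} by
\eqref{an}. \qed

\subsection{Proofs of Theorem \ref{th2} and Proposition \ref{prop-rect}}
In this subsection $h=1/N$. We imitate a change in $\beta_\ell$ by changes in its aliases. Let
$(c_l)_{l\in\cA_\ell}$ be a finitely supported real sequence, and let $\tau\in[0,1)$ be a multiple
of $h$. Starting from the squared volatilities $\frac12(\underline c+\overline c)|l|^{-2\alpha}$, we
obtain $\beta^{(1)}$ by adding $\delta\mathbf 1_{[\tau,1]}$ to the one with index $\ell$. We obtain
$\beta^{(0)}$ by instead adding $\delta c_l\mathbf 1_{[\tau,1]}$ to the one with index $l$, for
each $l\in\cA_\ell$. Both families eventually belong to $\cB$ if
\begin{equation}\label{adm}
\delta\to0,\qquad\delta\max_l|c_l||l|^{2\alpha}\to0.
\end{equation}
Define
\begin{equation}\label{Phi}
\Phi(w)=1-\sum_{l\in\cA_\ell}b_l\frac{1-w}{1-z_lw},\qquad b_l=c_l\frac{1-z_l}{\lambda_lh}.
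\end{equation}

\begin{prop}\label{prop-TV}
Under \eqref{adm}, the total variation distance between the laws of the data under $\beta^{(0)}$
and $\beta^{(1)}$ is $\OO(\delta+\delta\sqrt N\|\Phi\|_2)$.
\end{prop}

\begin{proof}
The initial value adds to the data an independent term with the same law in both models, so we may
take $X_0=0$. The processes $Y_k$ in \eqref{alias} are then independent, and only the law of
$Y_\ell$ differs between the models. Let $C^{(0)}$ and $C^{(1)}$ be the two covariance matrices of
$(\Delta_iY_\ell)_{i\le N}$.

The variables $x_\ell(ih)-z_\ell x_\ell((i-1)h)
=\Delta_ix_\ell+(1-z_\ell)\sum_{i'<i}\Delta_{i'}x_\ell$ are independent with variances of order
$h$. They are obtained from $(\Delta_ix_\ell)_{i\le N}$ by a linear map of norm at most
$1+\lambda_\ell$. Hence the least eigenvalue of $C^{(1)}$ is $\gtrsim h$, and by Lemma
\ref{lemG}(2) the distance is $\lesssim\|C^{(1)}-C^{(0)}\|_F/h$.

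The covariance functions of $Y_\ell$ in the two models agree if $s\land t\le\tau$. For
$s,t\ge\tau$, they differ by
\[
\delta\{g(|t-s|)-g(t+s-2\tau)\},\qquad
g(t)=\frac{\ee^{-\lambda_\ell t}}{2\lambda_\ell}-\sum_{l\in\cA_\ell}c_l\frac{\ee^{-\lambda_lt}}{2\lambda_l}.
\]
Number the increments after $\tau$ by $i,i'\ge1$. The corresponding entries of $C^{(1)}-C^{(0)}$
are $\delta(g_{|i-i'|}+g_{i+i'-1})$, where $g_p=2g(ph)-g((p+1)h)-g(|p-1|h)$, and all other entries
vanish. The coefficients of $\Phi$ are $\Phi_0=1-\sum_lb_l$ and
$\Phi_p=\sum_lb_l(1-z_l)z_l^{p-1}$ for $p\ge1$. Therefore
\[
g_0=h\Phi_0+\OO(h^2),\qquad g_p=\tfrac12h\Phi_p+\OO(h^2)\quad(p\ge1),
\]
where the remainders come from the term with index $\ell$ alone. It follows that
\[
\|C^{(1)}-C^{(0)}\|_F^2\lesssim\delta^2N\sum_{p\le2N}g_p^2\lesssim\delta^2h^2(N\|\Phi\|_2^2+1).
\qedhere
\]
\end{proof}

\begin{prop}\label{prop-imit}
Let $\mathcal F\subset\cA_\ell$ consist of $K\ge0$ aliases, and suppose that
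$\lambda_l+\lambda_{l'}\le Q|\lambda_l-\lambda_{l'}|$ for distinct $l,l'\in\mathcal F$, where
$Q\ge1$. There is a sequence $(c_l)$ supported on $\mathcal F$ such that
\[
\frac1{N\|\Phi\|_2^2}\gtrsim\frac{1+K}N+\sum_{l\in\mathcal F}\frac1{\lambda_l},\qquad
\max_l|c_l|\le Q^K\exp\Bigl(2h\sum_{l\in\mathcal F}\lambda_l\Bigr).
\]
\end{prop}

\begin{proof}
Put $S=1+\sum_{l\in\mathcal F}(1+z_l)/(1-z_l)$ and
\[
\Phi(w)=\frac{1-w\prod_{l\in\mathcal F}B_{z_l}(w)}{S(1-w)}.
\]
Lemma \ref{lemB}(1), with one zero at the origin, gives $\Phi(1)=1$ and $\|\Phi\|_2^2=1/S$. Since
$h(1+z_l)/(1-z_l)\asymp h+1/\lambda_l$, the first bound follows. The rational function $\Phi$ is
bounded at infinity, and its only poles are simple poles at the points $1/z_l$. Hence it has the
form \eqref{Phi}. Comparing residues, we find
\[
b_l=\frac{1+z_l}{S(1-z_l)}\prod_{l'\in\mathcal F\setminus\{l\}}\frac1{B_{z_{l'}}(z_l)}.
\]
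The first factor is at most $1$. By Lemma \ref{lemB}(2), the factor with index $l'$ has modulus at
most $Q\ee^{h\lambda_{l'}}$. Finally, $|c_l|=|b_l|\lambda_lh/(1-z_l)\le|b_l|\ee^{h\lambda_l}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
It suffices to find, whenever $\delta=\oo(\rho)$, a sequence $(c_l)$ satisfying \eqref{adm} and
\begin{equation}\label{goal}
N\|\Phi\|_2^2\lesssim\rho^{-2}.
\end{equation}
Indeed, apply Proposition \ref{prop-TV} with $16\delta$ in place of $\delta$, so that the distance
tends to zero. For $\tau=\lfloor N/2\rfloor/N$, the family $\beta^{(0)}$ satisfies $H_0$ and
$\beta^{(1)}$ satisfies $\mathcal D(I)\ge\delta$. For $\tau=0$, both families belong to $\cB_0$ and
their values of $\beta_\ell^2$ differ by $16\delta$. Both assertions follow from the two-point
argument.

\textbf{Step 1:} Let $\alpha\ge1/2$. If $r_M\le N^{-1/2}$, take $c_l=0$, so that $\Phi=1$.
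Otherwise put $J=1/(Mr_M)\ge1$, and let $\mathcal F$ be the set of aliases of $\ell$ whose labels
satisfy $|j|\le J$. In each case of \eqref{rate1},
\[
Z:=\sum_{l\in\mathcal F}|l|^{-2\alpha}\asymp M^{-2\alpha}\sum_{1\le i\le J}i^{d-1-2\alpha}\asymp r_M.
\]
Thus $c_l=|l|^{-2\alpha}/Z$, $l\in\mathcal F$, satisfies \eqref{adm}. The function $\Phi$ is a
convex combination of the functions $1-b(1-w)/(1-z_lw)$ with $l\in\mathcal F$ and
$b=(1-z_l)/(\lambda_lh)\in(0,1)$. Each of them has squared norm
$(1-b)^2+b^2(1-z_l)/(1+z_l)\le2\lambda_lh$. Hence
$N\|\Phi\|_2^2\lesssim M^2J^2=r_M^{-2}$, which is \eqref{goal}.

\textbf{Step 2:} Let $\alpha<1/2$, and let $K=K_\epsilon$ be as in Lemma \ref{lemS}(2). For each
$i\le K$, choose one alias whose label satisfies $|j|^2=s_i$, and let $\mathcal F$ be the set of
these aliases. The $s_i$ are distinct integers and $s_K\le K^2\le L^2$. By \eqref{cluster},
Proposition \ref{prop-imit} applies with $Q=4L^2$. Its first bound and Lemma \ref{lemS}(2) give
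\eqref{goal}.

It remains to check \eqref{adm} when $K\ge1$. We have $K\le\epsilon L/\log L$ and
$s_1+\cdots+s_K\le\epsilon u$. Hence
\[
K\log Q+2h\sum_{l\in\mathcal F}\lambda_l\le C\epsilon L,
\]
with $C$ independent of $\epsilon$. Fix $\epsilon$ so that $C\epsilon\le1/2-\alpha$. Then
$|c_l|\le M^{1/2-\alpha}$. Since $K\ge1$ implies $u\ge1$, \eqref{rate2} gives
$\rho\lesssim\sqrt L/M$. Also $|l|\lesssim ML$ on $\mathcal F$. Therefore
$\delta|c_l||l|^{2\alpha}\lesssim L^2M^{\alpha-1/2}\to0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop-rect}]
Formula \eqref{alias} and Propositions \ref{prop-TV} and \ref{prop-imit} hold on the rectangular
grid with the same proofs, the aliases of $\ell$ being $(|\ell_1+2Mj_1|,|\ell_2+2M'j_2|)$. Let
$\mathcal F$ consist of those with $1\le j_1,j_2\le J=\lfloor L^{1/4}\rfloor$. They satisfy
\[
\lambda_l=4\pi^2\theta_2M^2(j_1^2+\sqrt2j_2^2)(1+\OO(1/M)).
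\]
For integers $(p,p')\ne(0,0)$ we have $|p^2-2p'^2|\ge1$, and so
$|p+\sqrt2p'|\ge1/(|p|+\sqrt2|p'|)$. We may thus take $Q\lesssim J^4\le L$. Since
$K=J^2\le\sqrt L$ and $h\sum_{\mathcal F}\lambda_l\lesssim J^4/L\le1$, Proposition
\ref{prop-imit} yields $|c_l|\le M^{\oo(1)}$ and
\[
\frac1{N\|\Phi\|_2^2}\gtrsim\frac1{M^2}\sum_{1\le j_1,j_2\le J}\frac1{|j|^2}\asymp\frac{\log L}{M^2}.
\]
As $\alpha<1/2$, both \eqref{adm} and \eqref{goal} hold with $\sqrt{\log L}/M$ in place of $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}
The assertion on the test follows from the first one, since
$|\mathcal D(\widehat I)-\mathcal D(I)|$ is at most the loss displayed in the theorem.

By Proposition \ref{propA}, outside an event of arbitrarily small probability, $\widehat\kappa$
and (in case (c)) $\widehat\theta_2$ take values in deterministic sets of bounded cardinality on
which
\begin{equation}\label{det}
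|\widehat\kappa-\kappa|\lesssim N^{-1/2},\qquad|\widehat\theta_2-\theta_2|\lesssim M^{-2/3}.
\end{equation}
By a union bound, it is enough to prove $\sup_t\EE[|\widehat I(t)-I(t)|]\lesssim\rho$ for
deterministic values satisfying \eqref{det}. Then $\widehat Y_\ell=Y^f=:Y$ with
$f=\ee^{(\widehat\kappa-\kappa)^\TT y/2}\phi_\ell$, and Parseval's identity gives
\begin{equation}\label{leak}
(f_\ell-1)^2+\sum_{k\ne\ell}f_k^2\lesssim1/N.
\end{equation}
In all cases $1/n\lesssim\rho^2$. By \eqref{an}, $a_n\lesssim r_M$ in case (a). In cases (b) and
(c) we have $a_n\lesssim\sqrt L$, and even $a_n\lesssim1$ unless $N\ge M^2$, in which case
$\rho\lesssim\sqrt L/M$. Thus we always have
\begin{equation}\label{arho}
(1+a_n)\rho\lesssim1.
\end{equation}

\textbf{Step 1:} We collect the properties of $P$. In cases (a) and (b), put $S=1$ and $q=0$. In
case (c), put $S=(1-q)^{-1}+\sum_{i\le K}(1+\zeta_i)/(1-\zeta_i)$. We claim that
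\begin{equation}\label{P1}
\|P\|_\infty\le1,\quad\|R\|_\infty+\|R\|_2^2\lesssim S,\quad hS\lesssim\rho^2,\quad
\|P\|_2^2+\|(1-w)P\|_\infty\lesssim1-q,
\end{equation}
and that, in cases (b) and (c),
\begin{equation}\label{P2}
\sup_{l\in\cA_\ell}|P(z_l)|\lesssim M^{-4/3}.
\end{equation}
Cases (a) and (b) are immediate, because $z_l\le\ee^{-cL^2}$ on $\cA_\ell$ in case (b), for some
$c>0$.

In case (c), write $P=GB$ with $G(w)=(1-q)/(1-qw)$. We have $\|G\|_\infty=1$,
$\|G'\|_\infty\le(1-q)^{-1}$, $\|G\|_2^2\le1-q$, $\|(1-w)G\|_\infty\le2(1-q)$ and
\[
R(w)=\frac q{1-qw}+G(w)\frac{1-B(w)}{1-w}.
\]
The norm bounds in \eqref{P1} follow from Lemma \ref{lemB}(1) and
$\|R\|_\infty\le\|P'\|_\infty$. In the notation of Lemma \ref{lemS},
$K\asymp\mathcal K(nL/M^2)\lesssim L$. So $hK\lesssim\mathcal K(u)/N$ if $n=N$, and
$hK\lesssim M^{-2}$ otherwise. By Lemma \ref{lemS}(1), $hS\lesssim hK+\chi_K/M^2\lesssim\rho^2$.

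For \eqref{P2}, let $l\in\cA_\ell$ have a label with $|j|^2=s_i$. By \eqref{cluster} and
\eqref{det}, $\lambda_l=\mu_i(1+\OO(M^{-2/3}))$. If $i\le K$, Lemma \ref{lemB}(2) gives
$|P(z_l)|\le B_{\zeta_i}(z_l)^2\lesssim M^{-4/3}$. If $i>K$, then $\lambda_l\ge\mu_K$, because
$s_i\ge s_K+1$ and $s_K\lesssim L^2$. Since $|B_\zeta(z)|\le\zeta$ for $0\le z\le\zeta$, we get
$|P(z_l)|\le(\zeta_1\cdots\zeta_K)^2\le M^{-2}$.

\textbf{Step 2:} We remove the initial value and the truncation. Let $m=m(t)$. The statistic
\eqref{Ihat} is a quadratic form in the increments of $Y$. Its matrix is a section of a Toeplitz
matrix and has norm at most $1+2\|R\|_\infty\lesssim S$. By Lemma \ref{lemY}(2), \eqref{vbar} and
\eqref{arho}, setting $X_0=0$ changes it by $\OO(S\bar v)=\OO(\rho)$ in $L^1$. We assume $X_0=0$
from now on.

We may also extend the inner sum in \eqref{Ihat} to all $p\ge0$. This changes nothing in cases (a)
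and (b). In case (c), $S\lesssim L^2$. On the disc $|w|\le1+1/(2S)$ we have
$|B_{\zeta_i}'(w)|\le8/(1-\zeta_i)$ and $|G(w)|\le2$, so $P$ is bounded there by an absolute
constant. Cauchy's estimate gives $|R_p|\lesssim S(1+1/(2S))^{-p}$. The added terms have
$p+1\ge\sqrt n\ge M/L$, so their total $L^1$ norm is smaller than any power of $1/M$.

Write $Y_i=Y(ih)$, and let $F$ be the forward shift, $(FY)_i=Y_{i+1}$. It remains to study
\[
U=\sum_{i=1}^m\Delta_iY\cdot(\Lambda Y)_i,\qquad
(\Lambda Y)_i=\Delta_iY+2\sum_{p\ge0}R_p\Delta_{i+p+1}Y=2(P(F)Y)_i-Y_i-Y_{i-1}.
\]

\textbf{Step 3:} We compute the mean. Given the past up to time $ih$, the conditional mean of
$(P(F)x_l)_i$ is $P(z_l)x_l(ih)$. Moreover,
$2x_l(ih)\Delta_ix_l=(\Delta_ix_l)^2+\Delta_i(x_l^2)$. The coordinates are independent and
centered, so
\begin{equation}\label{mean}
\EE[U]=\sum_l\omega_l^2\Bigl\{P(z_l)\,\EE\bigl[[x_l]_m\bigr]+(P(z_l)-1)\,\EE[x_l(mh)^2]\Bigr\}.
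\end{equation}
For $l=\ell$, we have $\omega_\ell^2=1+\OO(N^{-1/2})$,
$|P(z_\ell)-1|\lesssim h\|R\|_\infty\lesssim\rho^2$ and
$\EE[[x_\ell]_m]=I(mh)+\OO(h)=I(t)+\OO(n^{-1/2})$. This term is therefore $I(t)+\OO(\rho)$. By
\eqref{leak} and \eqref{arho}, the sets $\{k\}\cup\cA_k$ with $k\ne\ell$ contribute
$\OO((1+a_n)/N)=\OO(\rho)$ in total. The set $\cA_\ell$ contributes $\OO(a_n)=\OO(\rho)$ in case
(a). In cases (b) and (c) it contributes $\OO(a_nM^{-4/3}+M^{-2})=\OO(\rho)$, by \eqref{P2} and
$\rho\ge1/M$. Hence $\EE[U]=I(t)+\OO(\rho)$.

\textbf{Step 4:} We bound the variance. In case (a), Lemmas \ref{lemY}(1) and \ref{lemG}(1) give
$\VV[U]\lesssim n\bar v^2\lesssim\rho^2$.

In cases (b) and (c), split $Y=Y'+\xi$, where $Y'=\sum_{l\in\MM}\omega_lx_l$. Here
$1-q\le M^2h$, and $1-z_l\gtrsim1-q$ for every alias $l$. Lemma \ref{lemY}(1) gives
\[
\|\cov(\Delta Y')\|\lesssim h,\qquad\EE[\xi_i^2]\lesssim M^{-2},\qquad
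\|\cov(\xi)\|\lesssim\frac{M^{-2}}{1-q}.
\]
Put $W=\Lambda Y'+2P(F)\xi$, so that $(\Lambda Y)_i=W_i-\xi_i-\xi_{i-1}$. The first expression for
$\Lambda$ and \eqref{P1} give
\[
\EE[W_i^2]\lesssim h(1+\|R\|_2^2)+\|P\|_2^2\,\|\cov(\xi)\|\lesssim\rho^2.
\]
The second expression gives
\[
\|\cov((\Delta_iW)_{i\ge2})\|\lesssim h+\|(1-w)P\|_\infty^2\|\cov(\xi)\|
\lesssim h+(1-q)M^{-2}\lesssim h.
\]
Summation by parts and $\xi_0=0$ lead to
\[
U=\sum_{i=1}^m\Delta_iY'\cdot(W_i-\xi_i-\xi_{i-1})-\sum_{i=2}^m\Delta_iW\cdot\xi_{i-1}
+\xi_m(W_m-\xi_m).
\]
By Lemma \ref{lemG}(1), the three terms have variances $\OO(hn\rho^2)$, $\OO(hnM^{-2})$ and
$\OO(\rho^4)$. Thus $\VV[U]\lesssim\rho^2$, and the proof is complete. \qed

\subsection{Auxiliary results}
For a bounded deterministic sequence $(\omega_l)$, write
$Y=\sum_l\omega_lx_l=\widetilde Y+\overline Y$, where
$\overline Y(t)=\sum_l\omega_l\ee^{-\lambda_lt}x_l(0)$. Covariance matrices refer to the sequences
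sampled with step $h$.

\begin{lem}\label{lemY}
Let $v=\sum_l\omega_l^2|l|^{-2\alpha}(h\land|l|^{-2})$. The following bounds hold uniformly over $\cB$.
\begin{enumerate}
\item[(1)] $\|\cov(\Delta\widetilde Y)\|\lesssim v$ and $\EE[(\Delta_i\widetilde Y)^2]\asymp v$.
Moreover,
\[
\EE[\widetilde Y(ih)^2]\lesssim\sum_l\omega_l^2|l|^{-2-2\alpha},\qquad
\|\cov(\widetilde Y)\|\lesssim\sum_l\frac{\omega_l^2|l|^{-2-2\alpha}}{1-z_l}.
\]
\item[(2)] For every finite matrix $A$,
$\EE[|(\Delta Y)^\TT A\Delta Y-(\Delta\widetilde Y)^\TT A\Delta\widetilde Y|]\lesssim\|A\|v$.
\item[(3)] $\EE[\max_{m\le n}|[Y]_m-[\widetilde Y]_m|]\lesssim v$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Started at zero, the sampled coordinate $x_l$ is an autoregression with coefficient $z_l$. Its
innovations are independent, with variances of exact order
$|l|^{-2\alpha}(h\land|l|^{-2})\asymp|l|^{-2-2\alpha}(1-z_l)$. The coordinate is the convolution
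of the innovations with $(z_l^p)_{p\ge0}$. Its increments are their convolution with
$(1,-(1-z_l),-(1-z_l)z_l,\ldots)$, a sequence whose absolute sum is $2$. Apply Young's inequality
and sum over the independent coordinates.

(2) By [C2],
\[
\sum_{i\ge1}\EE[(\Delta_i\overline Y)^2]\lesssim
\sum_l\omega_l^2|l|^{-2-2\alpha}\frac{(1-z_l)^2}{1-z_l^2}\lesssim v.
\]
This bounds the term quadratic in $\overline Y$. Given $X_0$, the cross terms are centered
Gaussian with variance $\lesssim v\|A\|^2\sum_i(\Delta_i\overline Y)^2$.

(3) Given $X_0$, the process $m\mapsto\sum_{i\le m}\Delta_i\overline Y\Delta_i\widetilde Y$ is
centered Gaussian. By (1), the variances of its increments are at most those of a Brownian motion
at the times $Cv[\overline Y]_m$. By the Sudakov--Fernique inequality, its expected maximal modulus
is $\lesssim(v[\overline Y]_n)^{1/2}$. Now take expectations and use the last display.
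\end{proof}

\begin{lem}\label{lemG}
(1) Jointly Gaussian centered vectors $Z,Z'$ satisfy
$\VV[Z^\TT Z']\le2\|\cov(Z)\|\,\EE[|Z'|^2]$.

(2) The total variation distance between $\mathrm N(0,C)$ and $\mathrm N(0,C')$ is
$\lesssim\|C^{-1}\|\|C-C'\|_F$.
\end{lem}

\begin{proof}
(1) With $A=\EE[ZZ'^\TT]$, the variance is
$\mathrm{tr}(\cov(Z)\cov(Z'))+\mathrm{tr}(A^2)$. The first term is at most
$\|\cov(Z)\|\EE[|Z'|^2]$. The second is at most $\|A\|_F^2$, and the $i$th column of $A$ has
squared norm at most $\|\cov(Z)\|\EE[Z_i'^2]$.

(2) The eigenvalues $\eta_i$ of $C^{-1/2}(C'-C)C^{-1/2}$ satisfy
$\sum_i\eta_i^2\le\|C^{-1}\|^2\|C-C'\|_F^2$. We may assume that the right side is at most $1/4$.
The Kullback--Leibler divergence $\frac12\sum_i(\eta_i-\log(1+\eta_i))$ is then at most
$\sum_i\eta_i^2$, and Pinsker's inequality applies.
\end{proof}

The next lemma is classical. The functions in its proof form the Takenaka--Malmquist system.

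\begin{lem}\label{lemB}
(1) Let $B=\prod_iB_{z_i}$ be a finite product with $z_i\in[0,1)$. Then $B(1)=1$, $|B|=1$ on the
unit circle, and
\[
B'(1)=\|B'\|_\infty=\Bigl\|\frac{1-B}{1-w}\Bigr\|_2^2=\sum_i\frac{1+z_i}{1-z_i}.
\]
(2) For $x,x'>0$,
\[
\ee^{-(x\land x')}\frac{|x-x'|}{x+x'}\le|B_{\ee^{-x'}}(\ee^{-x})|\le\frac{|x-x'|}{x+x'}.
\]
\end{lem}

\begin{proof}
(1) Each factor has modulus $1$ on the circle, and
$|B_z'|\le B_z'(1)=(1+z)/(1-z)$ on the disc. This gives all claims except the one on
$\|\cdot\|_2$. By telescoping,
\[
\frac{1-B(w)}{1-w}=\sum_i\frac{1+z_i}{1-z_iw}\prod_{i'<i}B_{z_{i'}}(w).
\]
Multiplication by $B_z$ preserves $\|\cdot\|_2$, and the inner product with $1/(1-zw)$ is
evaluation at $z$. As $B_z(z)=0$, the summands are orthogonal, with squared norms
$(1+z_i)/(1-z_i)$.

(2) The middle expression equals $\sinh(|x-x'|/2)/\sinh((x+x')/2)$. The function $\sinh(t)/t$
increases on $(0,\infty)$, and $\ee^{-t}\sinh(t)/t$ decreases.
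\end{proof}

Let $\mathcal K(x)=\min\{k\ge1:s_1+\cdots+s_k\ge x\}$ and $\chi_k=\sum_{i\le k}1/s_i$. Put
$\chi_*=1$ if $d=1$, and $\chi_*=\sqrt{\log L}$ if $d=2$.

\begin{lem}\label{lemS}
Let $\alpha<1/2$.
\begin{enumerate}
\item[(1)] $\mathcal K(x)\asymp1+x^{1/3}$ if $d=1$, and
$\mathcal K(x)\asymp1+x^{1/2}\log^{-1/4}(\ee+x)$ if $d=2$. In particular,
$\rho^2\asymp\mathcal K(u)/N+\chi_*/M^2$. Also, $\chi_k\asymp\chi_*$ for
$L^{1/6}\lesssim k\lesssim L$.
\item[(2)] For fixed $\epsilon\in(0,1)$ and
$K_\epsilon=(\mathcal K(\epsilon u)-1)\land\lfloor\epsilon L/\log L\rfloor$,
\[
\frac{1+K_\epsilon}N+\frac{\chi_{K_\epsilon}}{M^2}\gtrsim\rho^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) For $d=1$, we have $s_k=k^2$. For $d=2$, Landau's theorem \cite{Landau} states that the number
of positive integers up to $x$ that are sums of two squares is asymptotic to a positive constant
times $x/\sqrt{\log x}$. Hence $s_k\asymp k\sqrt{\log(\ee k)}$ and
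$\chi_k\asymp\sqrt{\log(\ee k)}$. In both dimensions $s_1+\cdots+s_k\asymp ks_k$, and the claims
follow.

(2) We first bound the term $\chi_*/M^2$. If $u\le\sqrt L$, it is at most $\sqrt L/M^2\le1/N$. If
$u>\sqrt L$, then $K_\epsilon\gtrsim L^{1/6}$, so that $\chi_*\asymp\chi_{K_\epsilon}$.

Next we bound $k/N$, where $k=\mathcal K(u)$. If $K_\epsilon=\mathcal K(\epsilon u)-1$, then
$k\asymp1+K_\epsilon$. Otherwise $k\gtrsim L/\log L$ and $u>s_1+\cdots+s_{k-1}\asymp ks_k$. Then
\[
\frac kN=\frac{kL}{uM^2}\lesssim\frac L{s_kM^2}\lesssim\frac{\chi_*}{M^2},
\]
and this term has already been bounded.
\end{proof}

\appendix
\section{Appendix: Estimation of the coefficients with unknown coordinate volatilities}\label{secA}
The estimators of $\kappa$ in \cite{TKU} use a parametric form of the noise. Under [C1] we use a
reflection symmetry instead. Let $y^0$ be the grid point whose coordinates all equal
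$b=\lfloor M/3\rfloor/M$, and let $y^a$ be obtained from it by changing the $a$th coordinate to
$1-b$. With $n=N$, put
\[
\widetilde\kappa_a=\frac1{1-2b}\log\frac{[X(y^0)]_N}{[X(y^a)]_N},\quad a=1,\ldots,d.
\]
Let $\widehat\kappa$ be a point of $N^{-1/2}\mathbb Z^d$ nearest to $\widetilde\kappa$.

The estimator of $\theta_2$ is needed only in case (c). Let $k_0=\lfloor M^{3/4}\rfloor$ and
$k=(k_0,\ldots,k_0)$. With $n=k_0^2$ and the corresponding step $h$, put
\[
G_p=\sum_{i=1}^{n-3}\Delta_i\widehat Y_k\,\Delta_{i+p}\widehat Y_k,\qquad
\widetilde\theta_2=-\frac{\log|G_3/G_2|}{\pi^2|k|^2h}.
\]
Let $\widehat\theta_2$ be a positive multiple of $M^{-2/3}$ nearest to $\widetilde\theta_2$. The
rounding is Le Cam's discretization device, see Section 5.7 of \cite{vdV}.

\begin{prop}\label{propA}
Uniformly over $\cB$, $\widehat\kappa-\kappa=\Op(N^{-1/2})$. In case (c), also uniformly,
$\PP(|\widehat\theta_2-\theta_2|\le M^{-2/3})\to1$.
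\end{prop}

\begin{proof}
Apply Lemmas \ref{lemY} and \ref{lemG}(1) to $Y=\ee^{\kappa^\TT y/2}X(y)$, for which
$\omega_l=\phi_l(y)$. The mean of $[\widetilde Y]_N$ is of exact order $Nv$, its variance is
$\OO(Nv^2)$, and $[Y]_N-[\widetilde Y]_N=\Op(v)$. Hence
$[Y]_N=\EE[[\widetilde Y]_N](1+\Op(N^{-1/2}))$. Since $\phi_l(y^a)^2=\phi_l(y^0)^2$ for all $l$,
the mean is the same at $y^0$ and $y^a$. The first claim follows.

For the second claim, a union bound allows us to treat $\widehat\kappa$ as deterministic with
$|\widehat\kappa-\kappa|\lesssim N^{-1/2}$. Then $\widehat Y_k=Y^f$, and \eqref{leak} holds with
$k$ in place of $\ell$. In case (c), $1/N\lesssim k_0^{-1-2\alpha}$ and
$a_n\lesssim k_0^{-2\alpha}$, so $v\lesssim hk_0^{-2\alpha}$. By Lemmas \ref{lemY} and
\ref{lemG}(1), for $p=2,3$ the variable $G_p$ differs by $\Op(\sqrt nv)=\Op(k_0^{-1-2\alpha})$
from its mean under $X_0=0$. As in \eqref{mean}, this mean is
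\[
-\sum_l\omega_l^2(1-z_l)z_l^{p-1}Q_l,\qquad
Q_l=\tfrac12\EE\bigl[[x_l]_{n-3}+x_l((n-3)h)^2\bigr]\asymp|l|^{-2\alpha}(1\land n|l|^{-2}).
\]
The number $z_k$ is bounded away from $0$ and $1$, so the term $l=k$ has exact order
$k_0^{-2\alpha}$. The other indices in $\MM$ contribute $\OO(1/N)$. All aliases satisfy
$z_l\le\ee^{-c\sqrt M}$ for some $c>0$, so their contribution is negligible. Therefore
$G_3/G_2=z_k+\Op(1/k_0)$. Since $|k|^2h\asymp1$ and $\lambda_k=\theta_2\pi^2|k|^2+\OO(1)$, we
obtain $\widetilde\theta_2-\theta_2=\Op(M^{-3/4})$, which implies the claim.
\end{proof}

\end{document}
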